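\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\jacc}{\operatorname{jacc}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{How Small Can the Unweighted Sets Be?\\
Tight Bounds for Jaccard Reductions at a Single Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Haeupler, Manasse and Talwar round weighted sets to unweighted sets of a
tunable size $W$, changing the Jaccard similarity of a pair by about
$1/\sqrt W$. Their reduction treats each element separately and never sees
the rest of the corpus. We determine how much can be gained by dropping both
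restrictions.

Consider $N$ weighted sets whose total weights agree up to a factor of two.
We show that, for $\varepsilon$ below an absolute constant, unweighted sets of
size $\Theta(\varepsilon^{-2}\log(1+\varepsilon N))$ are sufficient, and in
the worst case necessary, to preserve all similarities to within an additive
$\varepsilon$. We also find the tight dependence on the support size of the
inputs. The lower bound allows arbitrary output sets, chosen with full
knowledge of the corpus. The upper bound comes from the original rounding
scheme, with hash values chosen to suit the corpus.

At $\varepsilon=1/N$ the sets need $\Omega(N^2)$ elements, although
$O(N\log N)$ bits per set record every similarity to that accuracy. The
counting arguments used for Euclidean dimension reduction therefore fall
short, and we instead build a linearity test into the corpus. The same
construction shows that the worst-case additive error in approximating an
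$N$-point $\ell_1$ metric by a Hamming metric, of any dimension, is
$\Theta(N)$.
\end{abstract}

\section{Introduction}

Many tools for finding near-duplicates, from min-wise hashing~\cite{Broder} to
one permutation hashing~\cite{LOZ}, take unweighted sets as input, while
documents and images usually come with weights. Haeupler, Manasse and
Talwar~\cite{HMT} bridge this gap with a reduction. They scale a weighted set
to total weight about $W$, round each weight up or down according to a hash
value, and replace each element by that many copies. With probability
$1-\delta$, the similarity of a pair changes by $O(\sqrt{\log(2/\delta)/W})$.
Every later step pays for the size $W$, so one wants it to be as small as the
required accuracy permits.

For a corpus of $N$ sets that share a scale, a union bound shows that
$W=O(\varepsilon^{-2}\log N)$ gives error $\varepsilon$ on all pairs. There
seems to be ample room to do better. A reduction could inspect the whole
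corpus, give different sets different sizes, and invent new elements that
repair the errors of many pairs at once. An element may be placed in any of the
$2^N$ subcollections of the corpus, and only $\binom N2$ numbers have to be
matched.

We show that, in the worst case, all this freedom is worth only a constant
factor over choosing good hash values for the original scheme. The optimal size
is
\[
\Theta\big(\varepsilon^{-2}\log(1+\varepsilon N)\big).
\]
Thus the union bound is tight for $\varepsilon\ge N^{-0.99}$. Its logarithmic
factor disappears as $\varepsilon$ approaches $1/N$, and below $1/N$ the size
grows only like $N/\varepsilon$. The hard corpora are of the kind that matters
in applications: all sets have the same weight, and all similarities exceed
$0.95$.

The main work is in the lower bound. We construct a corpus whose pairwise
similarities force any accurate output to behave like a rounding of the input.
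Each output element is viewed as a word, which records the sets that contain
it. The similarities certify that these words pass certain local tests on
average, and this lets us decode most output elements to input elements. A
volume argument then shows that the decoded multiplicities cannot match the
input weights.

\section{Background}

A \emph{weighted set} is a nonzero, finitely supported map $w$ from an infinite
universe to $\R_{\ge0}$. Its \emph{weight} is $\|w\|_1$, and
\[
\jacc(w,w')=\frac{\|\min(w,w')\|_1}{\|\max(w,w')\|_1}.
\]
Unweighted sets are identified with their indicator vectors. We will use the
identity
\begin{equation}\label{eq:transform}
\frac{1-\jacc(w,w')}{1+\jacc(w,w')}=\frac{\|w-w'\|_1}{\|w\|_1+\|w'\|_1}.
\end{equation}

A \emph{corpus} is a list $w_1,\dots,w_N$ of weighted sets, repetitions
allowed, whose weights are within a factor of two of one another. This
corresponds to working at one scale of the scheme in~\cite{HMT}. A
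\emph{representation of size $W$} is a list $S_1,\dots,S_N$ of nonempty
unweighted sets, each with at most $W$ elements. Its \emph{error} is
\[
\max_{i,j}\,\big|\jacc(S_i,S_j)-\jacc(w_i,w_j)\big|.
\]
Let $\err(N,n,W)$ be the supremum, over corpora of $N$ sets with support sizes
at most $n$, of the least error of a representation of size $W$. We allow
$n=\infty$. All implied constants in this paper are absolute.

Consistent weighted sampling~\cite{MMT,Ioffe} estimates weighted similarity
without a reduction. Since~\cite{HMT}, fast unbiased sketches have been found
for unweighted sets~\cite{DKT} and for weighted sets~\cite{Ertl,Christiani}.
These improve running time and bias, and their output is a signature with its
own estimator. Randomized maps from sets to smaller sets, applied one size
class at a time, are also used in similarity search~\cite{CP}. The lower bounds
of Pagh, St\"ockel and Woodruff~\cite{PSW} and of Jayram and
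Woodruff~\cite{JW} count the bits in sketches that are computed separately for
each input. They do not constrain a reduction that sees the corpus, and we know
of no earlier tight bound for such reductions.

The closest results in form are Euclidean. Larsen and Nelson~\cite{LN} and Alon
and Klartag~\cite{AK} showed that, for small $\varepsilon\ge2/\sqrt N$, some
$N$-point sets need dimension
$\Omega(\varepsilon^{-2}\log(2+\varepsilon^2N))$ under arbitrary maps with
error $\varepsilon$. Jain~\cite{Jain} recently proved the matching upper bound.
These lower bounds count configurations that can be told apart at accuracy
$\varepsilon$. A similarity matrix can be recorded to that accuracy with
$O(N\log(1/\varepsilon))$ bits per set, which limits what such a count can
give. Our lower bound exceeds this quantity by a polynomial factor once
$\varepsilon\le N^{-0.51}$.

\subsection*{Other Related Work}
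The book of Deza and Laurent~\cite{DL} studies which $\ell_1$ metrics are
exactly Hamming metrics, possibly after scaling. Theorem~\ref{thm:hamming}
below answers an approximate form of this question.

Our proofs combine several known tools. The linearity test and self-correction
are due to Blum, Luby and Rubinfeld~\cite{BLR}, and the idea of keeping a random
linear-size subset of the tests is due to Goldreich and Sudan~\cite{GS}.
Recognizing a coordinate function by parity and conjunction tests goes back
to~\cite{BGS,PRS}. Our volume argument is a variant of the determinant bound of
Lov\'asz, Spencer and Vesztergombi~\cite{LSV}. The fact that one coordinate of
$\ell_1$ gives only nested cuts is familiar from lower bounds on isometric
dimension~\cite{Ball,DL}. The upper bound uses partial
coloring~\cite{Spencer,LM}, rounding one bit at a time~\cite{LSV}, and thinning
a sorted list to alternate entries~\cite{MP}.

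\section{Construction rationale and design}

Our bounds are expressed through the increasing function
\[
\psi_N(m)=\min\Big\{m,\ \sqrt{m\ln(1+N^2/m)}\Big\}.
\]
Note that $\psi_N(m)\le\min(m,N)$, and that $\psi_N(m)=\Theta(N)$ for
$m\ge N^2$. This section states the results and describes the hard corpus. The
proofs are in Section~\ref{sec:proofs}.

\subsection{The Best Possible Reduction}

Given a threshold $u(e)\in[0,1)$ for each element $e$, define
\[
R_u(w)=\Big\{(e,j): j\in\Z,\ 1\le j\le\lfloor w(e)\rfloor+
\mathbf 1\big[u(e)<w(e)-\lfloor w(e)\rfloor\big]\Big\}.
\]
With independent uniform thresholds, this is the algorithm
\emph{ReduceToUnwtdDep} of~\cite{HMT}.

\begin{theorem}\label{thm:main}
For all $N,n\ge2$ and $W\ge1$,
\[
\err(N,n,W)=\Theta\left(\frac{\psi_N(\min(n,W))}{W}\right).
\]
\begin{enumerate}
\item (Upper bound) Whenever $\psi_N(\min(n,W))/W$ is below an absolute
constant, the bound is achieved by scaling the corpus and applying $R_u$, for
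thresholds $u$ that depend on the corpus.
\item (Lower bound) The bound holds for a corpus in which all weights equal $1$
and all similarities exceed $0.95$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:size}
There is an $\varepsilon_0>0$ such that, for $N\ge2$ and
$0<\varepsilon<\varepsilon_0$, the least $W$ with
$\err(N,\infty,W)\le\varepsilon$ is
$\Theta(\varepsilon^{-2}\ln(1+\varepsilon N))$.
\end{corollary}

The theorem also limits reductions that see one set at a time.

\begin{corollary}\label{cor:tail}
Let $m=\min(n,W)\ge2$ and $0<\delta\le m^{-2}$. Consider a randomized
reduction on weighted sets of weight $1$ and support size at most $n$. Suppose
that for any two inputs, with probability at least $1-\delta$ over the shared
seed, the outputs are nonempty sets of size at most $W$ whose similarity is
correct to within $\varepsilon$. Then
$\varepsilon=\Omega(\min\{m,\sqrt{m\ln(1/\delta)}\}/W)$.
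\end{corollary}

In particular, for $n\ge W$ and $\ee^{-W}\le\delta\le W^{-2}$, no reduction
improves on the tail bound of~\cite{HMT} by more than a constant factor.

One might suspect that the obstacle is the requirement that the outputs be
unweighted. Up to sizes of order $N^2$, it is not.

\begin{theorem}\label{thm:weighted}
If $1\le W\le2^{-35}N^2$, there is a corpus of $N$ sets for which any
representation by \emph{weighted} sets of support size at most $W$ has error
$\Omega(\psi_N(W)/W)$.
\end{theorem}

Finally, the construction gives a statement about metrics alone.

\begin{theorem}\label{thm:hamming}
Let $N\ge2$. For any $N$ vectors $w_1,\dots,w_N$ in any $\R^D$ there are finite
sets $S_1,\dots,S_N$ with
\[
\max_{i,j}\,\big|\,|S_i\triangle S_j|-\|w_i-w_j\|_1\big|=O(N).
\]
For some $N$ vectors, this maximum is $\Omega(N)$ for every choice of finite
sets.
\end{theorem}

\subsection{The Hard Corpus}\label{sec:corpus}

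The construction has integer parameters $p,r\ge1$. Put
\[
q=2^p,\qquad V=\F^p\times\F^p\times\{1,\dots,r\},\qquad d=|V|=q^2r.
\]
For $x,y\in\F^p$ and $\sigma\in\F^r$, define functions from $V$ to $\{0,1\}$ by
\[
A_x(a,b,i)=\ip xa,\qquad B_y(a,b,i)=\ip yb,\qquad C_\sigma(a,b,i)=\sigma_i,
\]
where inner products are taken modulo $2$. The constant functions $0$ and $1$
are among the $C_\sigma$. Lemma~\ref{lem:test} will supply a list $T$ of $512q$
pairs of vectors in $\F^p$, and Lemma~\ref{lem:weights} will supply weights
$\lambda\in[1,2)^V$. Let $G$ be the set of the following functions:
\begin{enumerate}
\item all $A_x\oplus C_\sigma$ (which include all $A_x$ and $C_\sigma$), and
all $B_y$;
\item all products $A_xC_\sigma$, and the products $A_xA_{x'}$ and $B_xB_{x'}$
for $(x,x')\in T$;
\item the complement $\bar g=1-g$ of each function above.
\end{enumerate}
Then $|G|\le2(2q2^r+1025q)\le2^{11}q2^r$. For $g,h\in G$ let
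\[
\rho(g,h)=\sum_{v\in V}\lambda(v)\,|g(v)-h(v)|,\qquad
\pi(g,h)=\rho(g,h)/\|\lambda\|_1 .
\]

Given $0<\phi\le1/40$, the corpus contains one set $w_g$ for each $g\in G$. It
puts weight $1-\phi$ on an element common to all the sets, and weight
$\phi\lambda(v)/\|\lambda\|_1$ on the element $(v,g(v))$ for each $v\in V$. So
$w_g$ has weight $1$ and support size $d+1$, and
\begin{equation}\label{eq:corpus}
\jacc(w_g,w_h)=\frac{1-\phi\,\pi(g,h)}{1+\phi\,\pi(g,h)}\ge\frac{39}{41}>0.95.
\end{equation}

Each group of functions has its own purpose. The complements force the output
sets to have nearly equal sizes, which turns similarities into $\ell_1$
distances. The products force output elements to respect the identity
$g+h=(g\oplus h)+2gh$, and this is what allows us to decode them. The
distances between $A_x\oplus C_\sigma$ and $B_y$ then measure the Fourier
coefficients of the rounding error. The last step uses on the order of $q^2$
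pairs for each $\sigma$, while the tests cost only $O(q2^r)$ sets. For $r=1$,
this is how $O(q)$ sets control $q^2$ weights.

\subsection{Discussion}

\subsubsection*{Unweighted inputs}
When the support size is unrestricted, the hard inputs can themselves be
unweighted. The first property of $\lambda$ in Lemma~\ref{lem:weights} is an
open condition and implies the second, so $\lambda$ can be taken rational. Our
choices of $\phi$ are rational too. Clearing denominators and replicating
elements gives sets of equal size with the same similarities. So
Corollary~\ref{cor:size} also says how far ordinary sets of equal size can be
shrunk.

\subsubsection*{What the bounds cover}
The lower bounds concern reductions that give each input one set and report the
Jaccard similarity of the outputs. They do not concern sketches with arbitrary
estimators. The results are worst-case and asymptotic, and the constants are
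too weak to guide the choice of $W$ in practice.

\section{Proofs}\label{sec:proofs}

Besides the Chernoff and McDiarmid inequalities, we use three published
results.
\begin{description}
\item[Linearity test \cite{BLR,BCHKS}.] For $f:\F^p\to\F$ and independent
uniform $x,x'$, the probability that $f(x)+f(x')\ne f(x+x')$ is at least the
relative Hamming distance from $f$ to the nearest linear function.
\item[Spencer's theorem \cite{Spencer}.] For any $M$ subsets of a finite set,
there is a $\pm1$ coloring of the points under which each subset has sum
$O(\sqrt M)$ in absolute value.
\item[Partial coloring \cite{LM}.] Let $v_1,\dots,v_M\in\R^k$, let
$x_0\in[-1,1]^k$, and let $c_j\ge0$ satisfy $\sum_j\exp(-c_j^2/16)\le k/16$.
Then some $x\in[-1,1]^k$ has at least $k/2$ coordinates equal to $\pm1$ and
satisfies $|(x-x_0)\cdot v_j|\le c_j\|v_j\|_2$ for all $j$. (This is Theorem~4
of the arXiv version, with its approximation parameter sent to $0$ by
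compactness.)
\end{description}

\subsection{Two Useful Lemmas}

We first supply the list $T$ and the weights $\lambda$.

\begin{lemma}\label{lem:test}
There is a list $T$ of $512q$ pairs of vectors in $\F^p$ with the following
property. If $f:\F^p\to\F$ is at relative distance $\alpha$ from the nearest
linear function, then $f(x)+f(x')\ne f(x+x')$ for at least an $\alpha/2$
fraction of the pairs $(x,x')\in T$.
\end{lemma}

\begin{proof}
For each $x$, include $512$ pairs $(x,x')$ with independent uniform $x'$.
Subtracting a linear function from $f$ does not change which pairs are
violated. So it suffices to treat functions $f$ that have $0$ as a nearest
linear function and have support size $t=\alpha q\ge1$. We need $256t$ violated
pairs.

Suppose $t\le q/64$. A pair with $f(x)=1$ is satisfied only if $x'$ or $x+x'$
is in the support, which has probability at most $2t/q$. There are $512t$ such
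pairs. The probability that at least half are satisfied is at most
\[
2^{512t}(2t/q)^{256t}=(8t/q)^{256t}\le(t/q)^{128t}.
\]
There are at most $(\ee q/t)^t$ functions of support size $t$, so this case
contributes failure probability at most $\sum_{t\ge1}(\ee/64)^t<0.05$.

Suppose $t>q/64$. By the linearity test, the expected number of violated pairs
is at least $512t$. By Chernoff, fewer than $256t$ are violated with
probability at most $\ee^{-64t}\le\ee^{-q}$. Summing over at most $2^q$
functions gives at most $(2/\ee)^2<0.55$. Hence some list works for all $f$.
\end{proof}

For $\zeta\in\R^V$, define
\[
\hat\zeta(x,y,i)=\sum_{a,b}(-1)^{\ip xa+\ip yb}\zeta(a,b,i),\qquad
\|\zeta\|_*=\frac1{q^2}\sum_{x,y,i}|\hat\zeta(x,y,i)|.
\]

\begin{lemma}\label{lem:weights}
There is a $\lambda\in[1,2)^V$ such that $\|\lambda-\mu\|_*>qr/6$ for every
$\mu\in\Z^V$, and $\|\lambda-\nu\|_*\ge qr/12$ for every $\nu\in\R^V$ with at
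most $d/36$ nonzero coordinates.
\end{lemma}

\begin{proof}
The map $\zeta\mapsto\hat\zeta$ is $q$ times an orthogonal map. It takes the
ball $\{\|\zeta\|_*\le qr/6\}$ to the $\ell_1$ ball of radius $qd/6$. The first
ball therefore has volume
\[
q^{-d}\,\frac{(qd/3)^d}{d!}\le(\ee/3)^d<1.
\]
Its translates by $\Z^V$ cannot cover the unit cube $[1,2)^V$. Let $\lambda$ be
an uncovered point.

By Cauchy--Schwarz, $\|\zeta\|_*\le q^{-2}\sqrt d\cdot q\|\zeta\|_2=\sqrt
r\,\|\zeta\|_2$. If $\nu$ has at most $d/36$ nonzero coordinates, a nearest
integer vector $\mu$ has $\|\nu-\mu\|_2\le\sqrt d/12$, and so
$\|\nu-\mu\|_*\le qr/12$. The triangle inequality gives the second claim.
\end{proof}

\subsection{Decoding the Output Elements}

The next lemma is the core of the lower bounds. It extracts an approximation of
$\lambda$ from any approximate realization of $\rho$. Put $C_0=15000$.

\begin{lemma}\label{lem:decode}
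Let $\kappa>0$, and let $(z_g)_{g\in G}$ be finitely supported real vectors
with
\[
\big|\,\|z_g-z_h\|_1-\kappa\rho(g,h)\big|\le E\qquad\text{for all }g,h\in G.
\]
Suppose that $z_0$ and $z_1$ differ in $k$ coordinates. Then there is a
$\nu\in\R^V$ with at most $4k$ nonzero coordinates such that
$\|\kappa\lambda-\nu\|_*\le C_0E$. If all the $z_g$ are integer vectors, then
so is $\nu$.
\end{lemma}

\begin{proof}
\emph{Step 1: from vectors to words.}
Translate, and reflect coordinates, so that $z_0=0$ and $z_1\ge0$. Let
\[
P=\{(e,\theta):0<\theta<z_1(e)\},
\]
a union of $k$ intervals with Lebesgue measure. All integrals below are over
$P$. For $\omega=(e,\theta)\in P$, define
$f_\omega(g)=\mathbf 1[z_g(e)>\theta]$. Then $f_\omega(0)=0$ and
$f_\omega(1)=1$.

Let $z'_g$ be obtained by moving each $z_g(e)$ to the nearest point of
$[0,z_1(e)]$. Since $\rho(0,g)+\rho(g,1)=\rho(0,1)$,
\[
2\|z_g-z'_g\|_1=\|z_g\|_1+\|z_g-z_1\|_1-\|z_1\|_1\le3E.
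\]
Also $\int|f_\omega(g)-f_\omega(h)|=\|z'_g-z'_h\|_1$. Hence
\begin{equation}\label{eq:dist}
\Big|\int|f_\omega(g)-f_\omega(h)|-\kappa\rho(g,h)\Big|\le4E.
\end{equation}
Bits $s,t$ satisfy $2st=s+t-|s-t|$. Applying \eqref{eq:dist} to $(g,0)$,
$(h,0)$ and $(g,h)$ therefore gives
\begin{equation}\label{eq:gram}
\Big|\int f_\omega(g)f_\omega(h)-\kappa\sum_v\lambda(v)g(v)h(v)\Big|\le6E.
\end{equation}

\emph{Step 2: the words pass the tests.}
Put $K=150E$. Suppose that $g$, $h$, $g\oplus h$ and $gh$ all belong to $G$.
The function $g+h-(g\oplus h)-2gh$ vanishes on $V$. Expanding the square and
using \eqref{eq:gram},
\[
\int\big(f_\omega(g)+f_\omega(h)-f_\omega(g\oplus h)-2f_\omega(gh)\big)^2
\le5^2\cdot6E=K.
\]
The integrand is a nonnegative integer. So, outside a set of measure at most
$K$, it is zero, which means that
\begin{equation}\label{eq:gate}
f_\omega(g\oplus h)=f_\omega(g)\oplus f_\omega(h)\quad\text{and}\quad
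f_\omega(gh)=f_\omega(g)f_\omega(h).
\end{equation}
This applies to $(A_x,A_{x'})$ and $(B_x,B_{x'})$ for $(x,x')\in T$, and to all
pairs $(A_x,C_\sigma)$. It also applies to all pairs $(C_\sigma,C_\tau)$,
because $C_\sigma C_\tau=C_{\sigma\wedge\tau}$.

\emph{Step 3: decoding.}
Let $a_\omega,b_\omega\in\F^p$ and $c_\omega\in\F^r$ be the coefficient vectors
of the linear functions nearest to
\[
x\mapsto f_\omega(A_x),\qquad y\mapsto f_\omega(B_y),\qquad
\sigma\mapsto f_\omega(C_\sigma),
\]
with ties broken lexicographically. Let
$\alpha_\omega,\beta_\omega,\gamma_\omega$ be the corresponding relative
distances. By Step 2, Lemma~\ref{lem:test} and the linearity test,
\begin{equation}\label{eq:avg}
\int\alpha_\omega\le2K,\qquad\int\beta_\omega\le2K,\qquad\int\gamma_\omega\le K.
\end{equation}

For $c_\omega$ we need a guarantee at every $\sigma$. If
$f_\omega(C_\sigma)\ne\ip\sigma{c_\omega}$, then for each $\tau$ either
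\eqref{eq:gate} fails for $(C_\sigma,C_\tau)$, or there is a disagreement of
the same kind at $\tau$ or at $\sigma+\tau$. Averaging over $\tau$ and
integrating, we find that for every $\sigma$,
\begin{equation}\label{eq:every}
f_\omega(C_\sigma)=\ip\sigma{c_\omega}\quad\text{outside a set of measure at
most }3K.
\end{equation}
Taking $\sigma=(1,\dots,1)$ shows that $c_\omega=0$ on measure at most $3K$.
Next, by \eqref{eq:gate} and \eqref{eq:every}, each pair $\sigma,\tau$
satisfies
\[
\ip{\sigma\wedge\tau}{c_\omega}+\ip\sigma{c_\omega}\ip\tau{c_\omega}=0
\pmod 2
\]
outside measure $10K$. Suppose $c_\omega$ has ones in two positions. Then the
left side is a bilinear form in $(\sigma,\tau)$ that equals $1$ on the two
corresponding unit vectors. A nonzero bilinear form over $\F$ equals $1$ on at
least a quarter of all pairs. So such $\omega$ have measure at most $40K$.

Call $\omega$ \emph{good} if $c_\omega$ is a unit vector and
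$\alpha_\omega,\beta_\omega,\gamma_\omega<1/8$. By \eqref{eq:avg} and Markov's
inequality, the other points have measure at most $(3+40+16+16+8)K=83K$. For
good $\omega$, put $v_\omega=(a_\omega,b_\omega,i)\in V$, where $i$ is the
position of the one in $c_\omega$. Define $\nu(v)$ to be the measure of the
good $\omega$ with $v_\omega=v$.

\emph{Step 4: integrality and sparsity.}
If the $z_g$ are integer vectors, then $f_{(e,\theta)}$ is constant as $\theta$
ranges between consecutive integers, so $\nu$ is an integer vector.

Now let $\omega=(e,\theta)$ and $\omega'=(e,\theta')$ be good, with
$\theta<\theta'$. Then $f_{\omega'}\le f_\omega$. If $a_\omega$ and
$a_{\omega'}$ were distinct and both nonzero, a quarter of all $x$ would have
$\ip x{a_{\omega'}}=1$ and $\ip x{a_\omega}=0$. At each such $x$, one of the two
words disagrees with its decoding. This contradicts
$\alpha_\omega+\alpha_{\omega'}<1/4$. So the good points with a given $e$ yield
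at most one nonzero value of $a_\omega$, and likewise of $b_\omega$ and
$c_\omega$. They yield at most $2\cdot2\cdot1$ values of $v_\omega$, and $\nu$
has at most $4k$ nonzero coordinates.

\emph{Step 5: comparing $\nu$ with $\kappa\lambda$.}
Fix $x,y,\sigma$. Put $g=A_x\oplus C_\sigma$ and $h=B_y$, and let
\[
I=\int(-1)^{f_\omega(g)+f_\omega(h)}
=\|z_1\|_1-2\int|f_\omega(g)-f_\omega(h)|.
\]
By \eqref{eq:dist}, $I$ is within $9E$ of
$\kappa\sum_v\lambda(v)(-1)^{g(v)+h(v)}$.

Let $X_x$ be the measure of the $\omega$ with
$f_\omega(A_x)\ne\ip x{a_\omega}$, and define $Y_y$ in the same way from $B_y$
and $b_\omega$. By \eqref{eq:gate} and \eqref{eq:every}, the good $\omega$
satisfy $f_\omega(g)=g(v_\omega)$ and $f_\omega(h)=h(v_\omega)$ outside measure
$4K+X_x+Y_y$. So $I$ is within $83K+2(4K+X_x+Y_y)$ of
$\sum_v\nu(v)(-1)^{g(v)+h(v)}$. With $\zeta=\kappa\lambda-\nu$, the two
estimates give
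\[
\Big|\sum_{i=1}^r(-1)^{\sigma_i}\hat\zeta(x,y,i)\Big|\le9E+91K+2X_x+2Y_y.
\]
The right side does not depend on $\sigma$. Choose $\sigma$ so that the left
side equals $\sum_i|\hat\zeta(x,y,i)|$, and average over $x$ and $y$. By
\eqref{eq:avg}, each of $X_x$ and $Y_y$ has average at most $2K$. Therefore
$\|\zeta\|_*\le9E+99K\le C_0E$.
\end{proof}

To apply this to similarities, we must show that the outputs cannot profit from
having different weights.

\begin{lemma}\label{lem:jaccard}
Let $(z_g)_{g\in G}$ be weighted sets whose similarities are within
$\varepsilon$ of those in \eqref{eq:corpus}. If $z_0$ and $z_1$ differ in at
most $d/144$ coordinates, then $\varepsilon\ge c_1\phi/q$, where
$c_1=1/(3216\,C_0)$.
\end{lemma}

\begin{proof}
Let $L_g=\|z_g\|_1$, $L=\max_gL_g$ and $\eta=12\varepsilon L/\phi$. The map
$J\mapsto(1-J)/(1+J)$ is $2$-Lipschitz on $[0,1]$. So \eqref{eq:transform} and
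\eqref{eq:corpus} give
\begin{equation}\label{eq:sizes}
\big|\,\|z_g-z_h\|_1-(L_g+L_h)\,\phi\,\pi(g,h)\big|\le4\varepsilon L.
\end{equation}
Write $\pi=\pi(g,h)$, so that $\pi(h,\bar g)=1-\pi$ and $\pi(g,\bar g)=1$.
Substituting \eqref{eq:sizes} into
$\|z_g-z_{\bar g}\|_1\le\|z_g-z_h\|_1+\|z_h-z_{\bar g}\|_1$ yields
\[
L_h\ge(1-\pi)L_g+\pi L_{\bar g}-\eta.
\]
Put $s_g=(L_g+L_{\bar g})/2$ and $t_g=(L_g-L_{\bar g})/2$. The last inequality,
applied to $h$ and to $\bar h$, says that
\[
|t_h-(1-2\pi)t_g|\le s_h-s_g+\eta.
\]
In particular $s_g-s_h\le\eta$. Exchanging $g$ and $h$, we obtain
\begin{equation}\label{eq:st}
|s_g-s_h|\le\eta\qquad\text{and}\qquad|t_h-(1-2\pi(g,h))\,t_g|\le2\eta.
\end{equation}

For $x\ne0$, the function $A_x$ equals $1$ on half of $V$, so
$\pi(0,A_x)\in[1/3,2/3]$. By \eqref{eq:st}, each of $|t_0|$ and $|t_{A_x}|$ is
at most $2\eta$ plus a third of the other. Thus $|t_0|\le3\eta$, and
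\eqref{eq:st} with $g=0$ gives $|t_h|\le5\eta$ for every $h$. Since
$L_g=s_g+t_g$, it follows that $L-L_g\le11\eta$ for every $g$.

Returning to \eqref{eq:sizes}, each $\|z_g-z_h\|_1$ is within
$4\varepsilon L+22\eta\phi=268\varepsilon L$ of $2L\phi\,\pi(g,h)$. So
Lemma~\ref{lem:decode} applies with $E=268\varepsilon L$ and
$\kappa=2L\phi/\|\lambda\|_1\ge L\phi/d$. It gives a vector $\nu$ with at most
$d/36$ nonzero coordinates. By Lemma~\ref{lem:weights},
\[
268\,C_0\,\varepsilon L\ \ge\ \kappa\,\|\lambda-\nu/\kappa\|_*\ \ge\
\frac{L\phi}{d}\cdot\frac{qr}{12}=\frac{L\phi}{12q}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Lower Bound}

It remains to choose the parameters.

\begin{lemma}\label{lem:params}
For $N\ge2^{13}$ and $m\ge8$, there are $p,r\ge1$ with $|G|\le N$, $d\le m/2$
and $qr=\Omega(\psi_N(m))$. If $m\le2^{-23}N^2$, this choice also has
$d\ge m/8$.
\end{lemma}

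\begin{proof}
Let $N'=2^{-11}N\ge4$, $m'=m/2\ge4$ and $X=N'/\sqrt{m'}$. The first two
requirements follow from $q2^r\le N'$ and $q^2r\le m'$. Note that $X\ge2$
exactly when $m\le2^{-23}N^2$.

If $X<2$, take $r=1$ and let $q$ be the largest power of two that is at most
$N'/2$. Then $2\le q\le\sqrt{m'}$ and $qr=\Omega(N)=\Omega(\psi_N(m))$.

If $X\ge2$, take $r=\lfloor\min(m'/4,\log_2X)\rfloor\ge1$, and let $q\ge2$ be
the largest power of two that is at most $\sqrt{m'/r}$. Then
$q2^r\le\sqrt{m'}X=N'$ and $m'/4\le d\le m'$. Since $N^2/m=2^{21}X^2$, we have
$r=\Omega(\min\{m,\ln(1+N^2/m)\})$. Hence $qr=\sqrt{dr}=\Omega(\psi_N(m))$.
\end{proof}

Let $m=\min(n,W)$. In the rest of the paper, a list with fewer than $N$ members
is padded by repetition.

If $N<2^{13}$ or $m<8$, then $\psi_N(m)=O(1)$. Take two sets of weight $1$ and
support size $2$ with similarity $1-1/(40W)$. Two unweighted sets of size at
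most $W$ have similarity either $1$ or at most $1-1/(2W)$. So the error is at
least $1/(40W)$, as required.

Otherwise, use the corpus of Section~\ref{sec:corpus}, with $p,r$ from
Lemma~\ref{lem:params} and $\phi=d/(576W)\le1/40$. Its support sizes are
$d+1\le n$. Let $(S_g)$ be a representation of size $W$ with error
$\varepsilon$. If $\varepsilon\le\phi/2$, then \eqref{eq:sizes} gives
\[
|S_0\triangle S_1|\le2W\phi+4\varepsilon W\le4W\phi=d/144,
\]
and Lemma~\ref{lem:jaccard} gives $\varepsilon\ge c_1\phi/q$. If
$\varepsilon>\phi/2$, this inequality holds trivially. In both cases
\[
\varepsilon\ge\frac{c_1\phi}{q}=\frac{c_1\,qr}{576\,W}
=\Omega\Big(\frac{\psi_N(m)}W\Big).
\]
This proves the lower bound.\qed

\subsection{Proof of Theorem~\ref{thm:main}: Upper Bound}

We need a version of Spencer's theorem for small sets. It follows by standard
methods, and we do not claim it as new.

\begin{lemma}\label{lem:disc}
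Let $M\ge2$ and $s\ge1$. For any $M$ sets of size at most $s$, there is a
$\pm1$ coloring of the points under which each set has sum
$O(\sqrt{s\ln(1+M/s)})$ in absolute value.
\end{lemma}

\begin{proof}
The bound increases with $s$, so we may take $s$ to be an integer. If $s\ge M$,
use Spencer's theorem. If $M\ge s^2$, a random coloring achieves
$O(\sqrt{s\ln(2M)})$, which suffices. If $s\le M$ and $s$ is bounded by a
constant, any coloring suffices. So assume that $s$ is large and
$s\le M\le s^2$.

Throw the points independently and uniformly into $s$ buckets. Let $v_j(b)$ be
the number of points of the $j$th set in bucket $b$, and let
$\ell=\lceil\ln s\rceil$. Each $v_j(b)$ is binomial with mean at most $1$. So
its third moment is at most $5$, and it is at least $\ell$ with probability at
most $1/\ell!$. The sum $\sum_b\min(v_j(b),\ell)^3$ depends on at most $s$
points, and moving one of them changes it by at most $\ell^3$. By McDiarmid's
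inequality it exceeds $6s$ with probability at most $\exp(-2s/\ell^6)$. For
large $s$ we have $s^3/\ell!+s^2\exp(-2s/\ell^6)<1$, so we can fix an outcome
with $\|v_j\|_3^3\le6s$ for all $j$. By H\"older's inequality, the restriction
of $v_j$ to any $k$ buckets then has $\ell_2$ norm at most
$k^{1/6}(6s)^{1/3}$.

We color whole buckets, starting from the zero vector. While $k\ge1$
coordinates lie in $(-1,1)$, apply partial coloring to these coordinates with
$c_j=4\sqrt{\ln(16M/k)}$. Each round at least halves $k$, so for each $t\ge0$
at most one round has $k\in(2^{-t-1}s,2^{-t}s]$. The final sum on each set is
at most
\[
\sum_{t\ge0}4\sqrt{\ln(2^{t+5}M/s)}\;(2^{-t}s)^{1/6}(6s)^{1/3}
=O\big(\sqrt{s\ln(1+M/s)}\big)
\]
in absolute value.
\end{proof}

\begin{lemma}\label{lem:round}
Let $N\ge2$ and $m\ge1$. Let $w_1,\dots,w_N$ be weighted sets that either all
have support size at most $m$, or all have weight at most $m$. Then there are
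thresholds $u$ such that, for all $i,j$ (including $i=j$),
\[
\big|\,|R_u(w_i)\cap R_u(w_j)|-\|\min(w_i,w_j)\|_1\big|=O(\psi_N(m)).
\]
\end{lemma}

\begin{proof}
The rounded weight is nondecreasing in $w(e)$. So, as observed in~\cite{HMT},
$R_u(w_i)\cap R_u(w_j)=R_u(\min(w_i,w_j))$. Let $f_{ij}$ be the vector of
fractional parts of $\min(w_i,w_j)$. Then $\|f_{ij}\|_1\le m$, and we need
$|\{e:u(e)<f_{ij}(e)\}|$ to be close to $\|f_{ij}\|_1$.

Let $H=\ln(1+N^2/m)$. If $H\ge m$, take $u(e)=\max_{i,j}f_{ij}(e)$. The error is
then at most $m=\psi_N(m)$. From now on assume $H<m$.

Let $U$ be the union of the supports, and choose an integer $t_0\ge0$ with
$2^{-t_0}|U|\le\sqrt{mH}$. At stage $t$, which runs from $t_0$ down to $0$,
each $e\in U$ has a sorted list of $2^t$ candidate thresholds. Initially these
are the multiples of $2^{-t_0}$ in $[0,1)$. Let $c^t_{ij}(e)$ count the
candidates smaller than $f_{ij}(e)$, and put
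\[
F^t_{ij}=2^{-t}\sum_ec^t_{ij}(e),\qquad m_t=\max\big\{m,\ \max_{i,j}F^t_{ij}\big\}.
\]
Then $F^{t_0}_{ij}$ is within $\sqrt{mH}$ of $\|f_{ij}\|_1$, and
$m_{t_0}\le2m$.

To pass to stage $t-1$, each $e$ keeps its candidates of odd rank if
$\chi(e)=1$, and those of even rank if $\chi(e)=-1$, for a coloring $\chi$ to
be chosen. A count $c$ becomes $\lceil c/2\rceil$ or $\lfloor c/2\rfloor$
respectively. Hence
\[
F^{t-1}_{ij}-F^t_{ij}=2^{-t}\sum_{e:\ c^t_{ij}(e)\text{ odd}}\chi(e).
\]
These $N^2$ sums range over sets of size at most $2^tm_t$, and $2^tm_t\ge m$.
By Lemma~\ref{lem:disc}, some $\chi$ gives
\[
|F^{t-1}_{ij}-F^t_{ij}|\le C\,2^{-t/2}\sqrt{m_tH}\qquad\text{for all }i,j,
\]
with $C$ an absolute constant. As $H\le m_t$, we get
$m_{t-1}\le(1+C2^{-t/2})m_t$. The product of these factors is bounded, so
$m_t=O(m)$ at every stage, and the changes add up to $O(\sqrt{mH})$. Let $u(e)$
be the one candidate left at stage $0$.
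\end{proof}

Now let $m=\min(n,W)$, and scale the corpus so that its weights lie in
$[W/4,W/2]$. Apply Lemma~\ref{lem:round}, write its error bound as
$E=C'\psi_N(m)$, and let $S_i=R_u(w_i)$.

Suppose $E\le W/8$. Then $0<|S_i|\le W$. For a given pair, let $I$ and $Q$ be
the weights of $\min(w_i,w_j)$ and $\max(w_i,w_j)$, and let $I'$ and $Q'$ be
the sizes of $S_i\cap S_j$ and $S_i\cup S_j$. Then $|I'-I|\le E$, and
$|Q'-Q|\le3E$ by inclusion--exclusion. Hence
\[
\Big|\frac{I'}{Q'}-\frac IQ\Big|
\le\frac{|I'-I|+(I'/Q')\,|Q'-Q|}{Q}\le\frac{16E}W.
\]
If $E>W/8$, any representation by singletons has error at most $1<8E/W$. This
completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proofs of Theorems~\ref{thm:weighted} and~\ref{thm:hamming}}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
The hypothesis gives $N\ge2^{13}$. Apply Lemma~\ref{lem:params} with
$m=2304W\le2^{-23}N^2$, and take $\phi=1/40$. Then $d\ge288W$, so two weighted
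sets of support size at most $W$ differ in at most $d/144$ coordinates. By
Lemma~\ref{lem:jaccard}, the error is $\Omega(1/q)$. Finally,
$1/q=qr/d=\Omega(\psi_N(m)/m)=\Omega(\psi_N(W)/W)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hamming}]
Translate the vectors into the positive orthant, and apply
Lemma~\ref{lem:round} with $m=D$. Its error is $O(N)$, since $\psi_N(D)\le N$.
The upper bound follows from the identity
$\|w-w'\|_1=\|w\|_1+\|w'\|_1-2\|\min(w,w')\|_1$, applied to both the inputs and
the outputs.

For the lower bound, two points at distance $1/2$ suffice if $N<2^{13}$.
Otherwise take $r=1$, and let $q$ be the largest power of two that is at most
$2^{-12}N$, so that $|G|\le N$. The vectors $(\lambda(v)g(v))_{v\in V}$, for
$g\in G$, have $\ell_1$ distances $\rho(g,h)$. Suppose sets $S_g$ realize these
distances with error $E$. Lemma~\ref{lem:decode} with $\kappa=1$ gives an
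integer vector $\nu$ with $\|\lambda-\nu\|_*\le C_0E$. By
Lemma~\ref{lem:weights}, $E\ge q/(6C_0)=\Omega(N)$.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Let $F(W)=\sqrt{\ln(1+N^2/W)/W}$, so that
$\err(N,\infty,W)=\Theta(\min\{1,F(W)\})$. Put $x=\varepsilon N$ and
$W_*=\varepsilon^{-2}\ln(1+x)$, which is at least $1$ for small $\varepsilon$.
Then $N^2/W_*=x^2/\ln(1+x)$ lies in $[x,x+x^2]$, and so
$\varepsilon\le F(W_*)\le\sqrt2\,\varepsilon$. The function $\sqrt W\,F(W)$ is
decreasing. For $t\ge1$, this gives $F(W)\le\sqrt{2/t}\,\varepsilon$ when
$W\ge tW_*$, and $F(W)\ge\sqrt t\,\varepsilon$ when $W\le W_*/t$. Take $t$ to
be a large constant and $\varepsilon_0$ a small one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
Let $N=\lfloor\delta^{-1/2}\rfloor\ge2$, and run the reduction on the hard
corpus of Theorem~\ref{thm:main}. Since $\binom N2\delta<1$, some seed succeeds
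on every pair, so $\varepsilon=\Omega(\psi_N(m)/W)$. Moreover
$N^2/m\ge\delta^{-1/2}/4$, so $\ln(1+N^2/m)=\Omega(\ln(1/\delta))$.
\end{proof}

\section{Conclusions}

For corpora at a single scale, we have determined the best worst-case accuracy
of a reduction from weighted to unweighted sets, up to a constant factor, in
terms of the number of sets, their support size and the output size. The
rounding scheme of~\cite{HMT} reaches this accuracy once its hash values are
chosen for the corpus, and no other choice of output sets does asymptotically
better. We leave open the sharp constants, and the corresponding question for
estimators that average the similarities obtained at several scales.

\end{document}
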